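# Distributed Mirror Descent with Integral Feedback over Directed, Time-Varying Networks: Convergence from Convexity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a fixed undirected network, mirror descent with integral feedback converges with no diminishing step-size, no Lipschitz constant and no tuning. We determine what is needed to keep this guarantee when links are one-way and change over time. The classical dynamics fails on every fixed network that is not undirected, whatever the gains. Moreover, no linear time-invariant protocol with identical agents works on all directed cycles. We then construct an integral feedback that works on every uniformly jointly strongly connected network, for arbitrary convex costs and agent-specific mirror maps. It needs no bound on the costs, the network size or the mixing time. Its gains tend to finite limits, all agents converge to one minimizer, and time averages converge at rate $O(1/t)$. The discretization uses one communication round per iteration and allows nonsmooth costs and private constraints.

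## I. Introduction

Mirror descent (MD) [1] adapts gradient descent to the geometry of a problem through a mirror map. Sun and Shahrampour [2] distributed it by coupling the agents through a consensus term and its time integral. Their theorem asks only for convex differentiable local costs with a strongly convex sum. No parameter is tuned to the costs, the mirror map or the network. However, their Lyapunov function uses the square root of the Laplacian, so the network must be fixed and undirected.

This restriction is an old obstacle, even in Euclidean geometry. Gharesifard and Cortés [3] treated weight-balanced digraphs by assuming Lipschitz gradients and tuning a gain to the Lipschitz constant. They left open nonsmooth costs, general digraphs, constraints and distributed selection of the gain.

In this work, we remove the restriction and show that a change of algorithm is necessary.

- On every fixed, balanced, nonsymmetric digraph and for all gains, strongly convex quadratics can destabilize the dynamics of [2] (Theorem 1).
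- No linear time-invariant protocol of any order, shared by all agents, solves all scalar quadratic problems on all directed cycles (Theorem 2).
- A nonlinear integral feedback recovers the guarantee of [2] on directed, time-varying networks. It needs neither tuning nor strong convexity (Theorems 5 and 7).
- If bounds on the network are known, fixed gains suffice for all convex costs at once. They give an explicit $O(1/t)$ bound, and linear convergence on smooth problems with a strongly convex sum (Theorems 6–8).

### A. Related Literature

**I) Continuous-time integral feedback:** Its use in distributed optimization goes back to [4], and its passivity on undirected graphs is studied in [5]. Kia et al. [6] and Li et al. [7] allow switching balanced digraphs, with strongly convex local costs and Lipschitz gradients. Theorem 2 is related to the instability of high-order consensus on large directed rings [8], and it starts from pole and zero conditions of the kind used in [9]. Extra dimensions are used to build counterexamples to absolute stability in [10], as they are in Theorem 1.

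**II) Optimization over time-varying networks:** Subgradient-push [11] has rate $O(\log t/\sqrt t)$ with diminishing steps. The proximal method of [12] also uses diminishing steps. Gradient tracking [13], [14] needs Lipschitz gradients, and any nonsmooth term must be common to all agents. The method of [15] allows private constraints, but uses a growing number of communication rounds per iteration.

The closest works are those of Kovalev et al. [16], [17], who obtain optimal rates with average-preserving mixing. The first assumes smooth, strongly convex costs. The second assumes Lipschitz costs and treats the convex case by a regularization tuned to the target accuracy. Both use a known mixing parameter. On balanced networks, our integrator is their error-feedback mechanism. We also borrow push-sum weights [18], their use in a quadratic potential [19], surplus variables [20] and high-gain adaptation [21].

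To our knowledge, no earlier method attains an $O(1/t)$ rate for general convex costs on time-varying digraphs with one round per iteration, even with knowledge of the network.

**III) Distributed mirror descent:** Exponential rates for integral feedback on fixed undirected graphs appear in [22], [23]. Directed graphs are treated with diminishing steps in [24]. The recent analysis [25] assumes relative smoothness and a regularity condition on the mirror map.

### B. Paper Organization

Section II states the problem and the algorithm. Section III proves the two negative results and the continuous-time convergence theorems. Section IV treats discrete time, and Section V concludes.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $\mathbf x$ | stack of the agents' vectors $x_1,\dots,x_n\in\mathbb R^d$ |
| $\Pi$ | projection onto the zero-sum stacks, $(\Pi\mathbf x)_i=x_i-\frac1n\sum_jx_j$ |
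| $\Vert\cdot\Vert$ | Euclidean norm |
| $\Vert\mathbf u\Vert_t$ | $(\int_0^t\Vert\mathbf u\Vert^2)^{1/2}$ |
| $\bar{\mathbf x}(t)$ | time average $\frac1t\int_0^t\mathbf x$ |
| $K$ | constant independent of time, which may change between lines |

An $n\times n$ matrix acts on stacks blockwise. Products and quotients of a stack and a vector in $\mathbb R^n$ are taken agent by agent. In discrete time, $\dot u$ means $u(t+1)-u(t)$ and $\int_0^t$ means the sum over $0,\dots,t-1$.

### B. Network Setting

The agents communicate over a digraph $\mathcal G(t)$ through two Laplacians, $\mathcal R(t)$ with zero row sums and $\mathcal C(t)$ with zero column sums.

**Assumption 1.** Both matrices are measurable in $t$. There are constants $a_0,a_1,b_0,B>0$ such that:

1. For $i\ne j$, the $(i,j)$ entries lie in $[-a_1,-a_0]$ if $j\to i$ is an edge of $\mathcal G(t)$, and vanish otherwise.
2. For every $t$, the edges present for a total time at least $b_0$ during $[t,t+B)$ form a strongly connected graph.
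3. In discrete time, the diagonal entries are at most $1-a_0$.

In continuous time, one can take the in-degree and out-degree Laplacians. In discrete time, $I-\mathcal R$ can average over in-neighbors and $I-\mathcal C$ can split equally among out-neighbors, with self-loops included. Each agent then needs to know only its own degrees. We call the network *balanced* if $\mathcal R=\mathcal C$, and write $\mathcal L$ for this matrix.

### C. Distributed Optimization Problem

Let $\mathcal X\subseteq\mathbb R^d$ be closed and convex, with nonempty interior. The problem is

$$\min_{x\in\mathcal X}\;F(x)=\sum_{i=1}^nf_i(x).\tag{1}$$

**Assumption 2.** Each $f_i$ is closed, proper and convex. There are $x^\star\in\mathcal X$, with $F^\star=F(x^\star)$ finite, and a zero-sum stack $\boldsymbol\nu^\star$ such that $x^\star$ minimizes each $f_i+\langle\nu_i^\star,\cdot\rangle$ over $\mathcal X$. In continuous time, each $f_i$ is differentiable on $\mathbb R^d$.

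For differentiable costs, the multiplier exists whenever (1) has a solution: take $\nu_i^\star=\frac1n\nabla F(x^\star)-\nabla f_i(x^\star)$. For zero-sum $\boldsymbol\nu$, define

$$\Gamma_{\boldsymbol\nu}(\mathbf x)=\sum_if_i(x_i)-F^\star+\langle\boldsymbol\nu,\mathbf x\rangle .\tag{2}$$

Then $\Gamma_{\boldsymbol\nu^\star}\ge0$ on $\mathcal X^n$.

### D. Mirror Descent with Classical Integral Feedback

Agent $i$ has a mirror map $\phi_i$, with conjugate $\phi_i^*$ and Bregman divergence
$$D_i(u,x)=\phi_i(u)-\phi_i(x)-\langle\nabla\phi_i(x),u-x\rangle.$$

**Assumption 3.** Each $\phi_i$ is closed, convex and essentially smooth, with domain $\mathcal X$. Also, $D_i(u,x)\to0$ as $x\to u\in\mathcal X$ from the interior. In continuous time, we further require that $\phi_i^*$ is finite everywhere, $\phi_i$ is strongly convex on bounded sets, and $D_i(u,\cdot)$ has bounded sublevel sets.

This includes every differentiable strongly convex function on $\mathbb R^d$, as in [2], and the negative entropy on the orthant.

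With a common mirror map $\phi$ and gains $\alpha\ge0$, $\beta>0$, the dynamics of [2] reads

$$\dot{\mathbf z}=-\nabla f(\mathbf x)-\alpha\mathcal L\mathbf x-\mathbf y,\qquad\dot{\mathbf y}=\beta\mathcal L\mathbf x,\qquad x_i=\nabla\phi^*(z_i).\tag{3}$$

Here $\nabla f(\mathbf x)$ stacks the local gradients, and $\mathbf y(0)=0$.

### E. Integral Feedback over Directed, Time-Varying Networks

On a balanced network with fixed gains, our dynamics is

$$\begin{aligned}\dot{\mathbf z}&=-\nabla f(\mathbf x)-cw_0(\mathbf x-\mathbf r)-\mathbf y,&\dot{\mathbf r}&=c(\mathbf x-\mathbf r)-\mathcal L\mathbf r,\\ \dot{\mathbf y}&=\beta\mathcal L\boldsymbol\xi,&\dot{\boldsymbol\xi}&=\mathbf x-\mathcal L\boldsymbol\xi .\end{aligned}\tag{4}$$

With zero initial values, $\mathbf y=\beta\Pi\int\mathbf x-\beta\Pi\boldsymbol\xi$. The integral action therefore passes through the constant symmetric matrix $\Pi$, and the network affects only a fading error. The term $\mathbf x-\mathbf r$ dissipates that error, even while no link is active.

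For general networks, fix any $c\in(0,1]$ and $\beta,w_0>0$. All three may equal one. Agent $i$ runs

$$\dot z_i=-\nabla f_i(x_i)-cw_iv_i-y_i,\qquad x_i=\nabla\phi_i^*(z_i),\qquad v_i=x_i-r_i.\tag{5}$$

The integral term is generated by

$$\begin{aligned}\dot{\boldsymbol\xi}&=\mathbf x-\mathcal R\boldsymbol\xi,&\dot{\mathbf p}&=\mathcal R\boldsymbol\xi-\mathcal C\mathbf p,&\dot\omega&=-\mathcal C\omega,\\ \dot{\boldsymbol\sigma}&=\mathcal R\boldsymbol\xi-\mathcal C\mathbf q,&\mathbf q&=\boldsymbol\sigma-\mathbf p/\omega,&\dot{\mathbf y}&=\beta\,\mathcal C\mathbf q .\end{aligned}\tag{6}$$

On a balanced network, (6) may be replaced by the second line of (4). The reference $r_i$ and the scalar gain $w_i$ obey

$$\dot w=-\mathcal Cw+\dot m,\qquad\dot{\boldsymbol\rho}=-\mathcal C\boldsymbol\rho+\dot m\,\mathbf r+cw\mathbf v,\qquad\mathbf r=\boldsymbol\rho/w,\tag{7}$$

$$\dot E_i=\|v_i\|^2,\qquad\dot m_i=\min\{1,\ \log(1+E_i)-m_i\}.\tag{8}$$

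Initially $w_i=w_0$, $\omega_i=1$, the $z_i$ are arbitrary, and all remaining states are zero. In discrete time, (7) is replaced by

$$\hat w=w+\dot m,\quad\hat{\mathbf r}=\mathbf r+c\mathbf v,\quad w(t+1)=(I-\mathcal C)\hat w,\quad\boldsymbol\rho(t+1)=(I-\mathcal C)(\hat w\hat{\mathbf r}),\tag{9}$$

still with $\mathbf r=\boldsymbol\rho/w$.

Put $E=\sum_iE_i$ and $W=\sum_iw_i=nw_0+\sum_im_i$. By (8), we have $0\le\dot m_i\le1$ and $m_i\le\log(1+E_i)$, and $m_i\to\infty$ if $E_i\to\infty$. By *fixed gains* we mean that the equation for $m$ is replaced by $m\equiv0$.

## III. Main Results

We first show what linear feedback cannot do. We then analyze the network equations and prove convergence of (5)–(8).

### A. Limits of Linear Feedback

Auxiliary symbols in this subsection are local to it. On a fixed unbalanced digraph, the equilibrium of (3) minimizes a wrongly weighted sum of the costs. The next theorem covers the remaining digraphs.

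**Theorem 1.** *Let $d\ge6$, and let $\phi$ be $C^2$ near an interior point $x^\circ$, with $\Phi=\nabla^2\phi(x^\circ)\succ0$. Let $\mathcal L\ne\mathcal L^\top$ be the Laplacian of a fixed, strongly connected, balanced digraph. For all $\alpha\ge0$ and $\beta>0$, there are strongly convex quadratic costs for which the optimal equilibrium of (3) is unstable within $\{\sum_iy_i=0\}$. If $\phi=\frac12\|\cdot\|^2$, the costs can be chosen so that a solution with $\mathbf y(0)=0$ is unbounded.*

*Proof.* Take $f_i(x)=\frac12(x-x^\circ)^\top H_i(x-x^\circ)$. The linearization has an eigenvalue $s\neq0$, with zero-sum component $\mathbf y=\beta\mathcal L\mathbf x/s$, if a nonzero complex stack $\mathbf x$ satisfies
$$H_ix_i=g_i:=-s\Phi x_i-(\alpha+\beta/s)(\mathcal L\mathbf x)_i\quad\text{for all }i.$$
We choose $s$ and $\mathbf x$ first, and then $H_i$.

Work in a real orthonormal eigenbasis of $\Phi$. There is a unit vector $a\in\mathbb C^d$, supported on three coordinates, with $a^\top a=a^\top\Phi a=0$. Indeed, these are two linear equations in three squared coordinates. Choose $b$ in the same way on three other coordinates. Put $\Phi_a=a^*\Phi a$ and $\Phi_b=b^*\Phi b$.

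Since $\mathcal L\ne\mathcal L^\top$, some $v\in\mathbb C^n$ makes $p=v^*\mathcal Lv/n$ nonreal. For zero-sum $u\in\mathbb C^n$ and $\varepsilon>0$, set
$$x_i=v_ia+(\varepsilon^{-1}+\varepsilon u_i)b,\qquad s=\varepsilon\zeta .$$
Then $x_i^\top g_i=0$, and
$$\begin{aligned}\varepsilon x_i^*g_i={}&-\zeta\big(\varepsilon^2\Phi_a|v_i|^2+\Phi_b|1+\varepsilon^2u_i|^2\big)\\&-(\alpha\varepsilon+\beta/\zeta)\big(\bar v_i(\mathcal Lv)_i+(1+\varepsilon^2\bar u_i)(\mathcal Lu)_i\big).\end{aligned}$$
We make the right side equal to the same $h>0$ for every $i$.

The matrix $\mathcal L$ is invertible on zero-sum vectors. At $\varepsilon=0$, we can therefore choose $u$ with $\bar v_i(\mathcal Lv)_i+(\mathcal Lu)_i=p$ for all $i$. The equations reduce to
$$\Phi_b\zeta^2+h\zeta+\beta p=0.$$
As $p$ is nonreal, this has a simple root with positive real part at $h=0$, and hence for small $h>0$. Fix such an $h$. The derivative of the $n$ equations in $(\zeta,u)$ is
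$$(\zeta',u')\mapsto(\beta p/\zeta^2-\Phi_b)\zeta'\mathbf 1-(\beta/\zeta)\mathcal Lu',$$
which is invertible because the root is simple. The real implicit function theorem gives a solution with $\operatorname{Re}s>0$ for small $\varepsilon>0$.

Let $X_i=[\operatorname{Re}x_i,\operatorname{Im}x_i]$ and $G_i=[\operatorname{Re}g_i,\operatorname{Im}g_i]$. The relations $x_i^*g_i=h/\varepsilon$ and $x_i^\top g_i=0$ say that $X_i^\top G_i=\frac h{2\varepsilon}I_2$. With $P_i$ the orthogonal projection onto the range of $X_i$, the matrix
$$H_i=\tfrac{2\varepsilon}hG_iG_i^\top+I-P_i$$
is positive definite and satisfies $H_iX_i=G_i$. Instability follows by linearization.

In the Euclidean case, add to the costs the linear terms with zero-sum coefficients $\operatorname{Re}(\beta\mathcal L\mathbf x/s)$. Then $x^\circ+\operatorname{Re}(e^{st}x_i)$ is a trajectory with $\mathbf y(0)=0$. ∎

Adding linear states cannot remove the need for tuning. For $d=1$, consider any protocol

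$$\dot{\boldsymbol\eta}=\mathsf A(\mathcal L)\boldsymbol\eta+\mathsf B(\mathcal L)\nabla f(\mathbf x),\qquad\mathbf x=\mathsf C(\mathcal L)\boldsymbol\eta,\qquad\boldsymbol\eta(0)=0.\tag{10}$$

Here $\mathsf A(\mathcal L)=\sum_j\mathcal L^j\otimes\mathsf A_j$ is a real matrix polynomial independent of the network, and likewise $\mathsf B$ and $\mathsf C$. This class contains continuous-time gradient tracking and the Euclidean versions of (3) and (4).

**Theorem 2.** *For every protocol (10), there are a directed cycle with equal edge weights in $(0,1]$ and costs $f_i(x)=\frac h2(x-b_i)^2$, $h>0$, for which the agents do not converge to the minimizer.*

*Proof.* Suppose they always converge. Define the rational function
$$G(s,\lambda)=-\mathsf C(\lambda)(sI-\mathsf A(\lambda))^{-1}\mathsf B(\lambda).$$
The eigenvalues of the cycles include $\lambda=\varepsilon e^{\mathrm i\psi}$ for every $\psi\in\pi\mathbb Q\cap(-\frac\pi2,\frac\pi2)$ and all small $\varepsilon>0$. Call these values admissible.

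By linearity, we may take $(b_i)$ to be a complex eigenvector with eigenvalue $\lambda$. The coefficient of $\mathbf x(t)$ along it has Laplace transform $hG/[s(1+hG)]$. This coefficient must tend to $1$ for $\lambda=0$, and to $0$ otherwise. Hence:

1. $G(s,0)$ has a pole at $s=0$.
2. $G(0,\lambda)=0$ for admissible $\lambda$.
3. For admissible $\lambda$, $G(\cdot,\lambda)$ takes no negative real value on $\operatorname{Re}s>0$.

For small $\lambda$, the function $G(\cdot,\lambda)$ is nonconstant and so is an open map. By property 3, it has no zero or pole in $\operatorname{Re}s>0$ when $\lambda$ is small and admissible.

By Puiseux's theorem, near $\lambda=0$,
$$G(s,\lambda)=\gamma(\lambda)\,s^a\prod_j(s-\zeta_j(\lambda))^{n_j},\qquad\zeta_j(\lambda)\sim c_j\lambda^{\kappa_j}.$$
The $\zeta_j$ are distinct nonzero branches, the $n_j$ are nonzero integers, and the $\kappa_j$ are rational. Property 2 gives $a\ge1$.

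Every positive $\kappa_j$ equals one. If $\kappa_j$ is not an integer, the conjugate branches point in at least two equally spaced directions. One of them lies in the open right half-plane for a suitable admissible $\psi$. If $\kappa_j$ is an integer at least two, then $\kappa_j\psi$ sweeps a full turn, with the same consequence.

Absorbing $\gamma$ and the branches with $\kappa_j\le0$, we obtain
$$G(s,\lambda)=\lambda^\ell s^aU(s,\lambda)\prod_{\kappa_j=1}(s-\zeta_j(\lambda))^{n_j},$$
where $U$ is continuous and nonzero near the origin, with principal values for fractional powers. Let $k=\sum_{\kappa_j=1}n_j$. Sending $\lambda\to0$ at a fixed small $s\ne0$ shows that $\ell=0$ and $G(s,0)=s^{a+k}U(s,0)$. Property 1 gives $a+k\le-1$, so $k\le-2$.

Now take $\lambda=\varepsilon e^{\mathrm i\psi}$ and $s=\varepsilon^2e^{\mathrm i\theta}$. As $\varepsilon\to0$, uniformly in $\theta$,
$$G=c_0s^a\lambda^k(1+o(1)),\qquad c_0\ne0.$$
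Since $|k|\ge2$, some admissible $\psi$ puts $\arg(c_0\lambda^k)$ within $\pi/8$ of $\pi$. As $\theta$ crosses $[-\frac\pi{4a},\frac\pi{4a}]$, the value of $G$ crosses the negative real axis. This contradicts property 3. ∎

### B. Network Analysis

This subsection applies in both continuous and discrete time. Write $\mathbf u\prec\mathbf b$ if
$$\|\mathbf u(t)\|\le K\int_0^te^{-(t-t')/K}\|\mathbf b(t')\|\,dt'\quad\text{for all }t.$$
This relation is transitive. It implies both $\|\mathbf u(t)\|\le K\|\mathbf b\|_t$ and $\|\mathbf u\|_t\le K\|\mathbf b\|_t$. The first lemma collects standard mixing estimates.

**Lemma 3.** *Under Assumption 1:*

*(a) If $\dot{\mathbf u}=-\mathcal R\mathbf u+\mathbf b$ and $\mathbf u(0)=0$, then $\Pi\mathbf u\prec\Pi\mathbf b$.*

*(b) There are $\delta>0$ and $N\ge1$ such that $\delta\le\omega_i\le n$ and $w_i\ge W/N$ at all times.*

*The constants depend only on $n$ and those of Assumption 1, except that $N$ also depends on $w_0$.*

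*Proof.* The transition matrices generated by $-\mathcal R$ and $-\mathcal C$ are nonnegative. Over a window of length $B$, their diagonal entries are bounded below by a positive constant. So are their entries on the edges named in Assumption 1(2). Each window thus enlarges the set of agents reached from a given agent, until all are reached. Over time $T_0=(n-1)B$, every entry is at least some $\delta_0>0$.

For $\mathcal R$, the matrices are row-stochastic. They never increase the spread $\max_i-\min_i$ of a coordinate, and they contract it by $1-\delta_0$ over time $T_0$. Variation of constants gives (a).

For $\mathcal C$, we get $w_i(t)\ge\delta_0W(t-T_0)$ when $t\ge T_0$. Before that time, $w_i$ is at least a constant multiple of $w_0$. Since $W\ge nw_0$ and $\dot W\le n$, the bound on $w_i$ follows. The argument for $\omega$ is the same, with $\sum_i\omega_i=n$. ∎

The next lemma shows that (6) reproduces a symmetric integrator, while keeping the sum of its outputs exactly zero. Define
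$$\mathbf Y(t)=\beta\,\Pi\int_0^t\mathbf x,\qquad\mathbf e=(\mathbf Y-\mathbf y)/\beta .$$

**Lemma 4.** *For arbitrary input signals $\mathbf x$ and $\mathbf v$,*
$$\sum_iy_i=0,\qquad\mathbf e\prec\Pi\mathbf x,\qquad\Pi\mathbf r\prec c\mathbf v .$$
*The constants depend only on the network and $w_0$. With fixed gains, they depend only on the network.*

*Proof.* The first claim holds because $\mathcal C$ has zero column sums.

We use the following fact about ratios. If $\dot{\mathbf u}=-\mathcal C\mathbf u+\mathbf b$, then $\boldsymbol\eta=\mathbf u/\omega$ satisfies
$$\dot{\boldsymbol\eta}=-\tilde{\mathcal R}\boldsymbol\eta+\mathbf b/\omega,$$
where $\tilde{\mathcal R}$ has zero row sums and off-diagonal entries $\mathcal C_{ij}\omega_j/\omega_i$. In discrete time, the denominators in this equation and in $\tilde{\mathcal R}$ are evaluated at $t+1$. By Lemma 3(b), $\tilde{\mathcal R}$ satisfies Assumption 1 with different constants. Thus Lemma 3(a) applies to ratios.

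The same computation with $w$ gives $\dot{\mathbf r}=-\tilde{\mathcal R}\mathbf r+c\mathbf v$, or $\mathbf r(t+1)=(I-\tilde{\mathcal R})(\mathbf r+c\mathbf v)$ in discrete time, for another such matrix. This proves the third claim.

For the second, (6) gives $\boldsymbol\xi+\boldsymbol\sigma+\mathbf y/\beta=\int\mathbf x$. With $\boldsymbol\eta=\mathbf p/\omega$, it follows that
$$\mathbf e=\Pi(\boldsymbol\xi+\boldsymbol\eta+\mathbf q).$$
Lemma 3(a) gives $\Pi\boldsymbol\xi\prec\Pi\mathbf x$, and hence $\mathbf b:=\mathcal R\boldsymbol\xi\prec\Pi\mathbf x$. The ratio equation then gives $\Pi\boldsymbol\eta\prec\Pi\mathbf x$ and $\dot{\boldsymbol\eta}\prec\Pi\mathbf x$. Since $\dot{\mathbf q}=-\mathcal C\mathbf q+\mathbf b-\dot{\boldsymbol\eta}$, it also gives $\Pi(\mathbf q/\omega)\prec\Pi\mathbf x$.

Finally, $\sum_i\sigma_i=\sum_ip_i$, so
$$\sum_iq_i=\sum_i(\omega_i-1)\eta_i=\sum_i(\omega_i-1)(\Pi\boldsymbol\eta)_i\prec\Pi\mathbf x .$$
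We have bounded both the disagreement and the $\omega$-weighted mean of $\mathbf q/\omega$. Therefore $\mathbf q\prec\Pi\mathbf x$, and so $\mathbf e\prec\Pi\mathbf x$. For the integrator in (4), simply $\mathbf e=\Pi\boldsymbol\xi$. ∎

By Lemma 4, there is $\tau\ge1$ such that, for all inputs and all $t$,

$$\|\mathbf e\|_t\le\tau\|\Pi\mathbf x\|_t,\qquad\|\Pi\mathbf r\|_t\le\tau\|c\mathbf v\|_t.\tag{11}$$

In closed loop, $\mathbf x=\mathbf r+\mathbf v$, so $\|\Pi\mathbf x\|_t\le(1+c\tau)\|\mathbf v\|_t$. The quantity $J=\beta\|\mathbf e\|\|\Pi\mathbf x\|+\frac\beta2\|\Pi\mathbf x\|^2$ therefore satisfies

$$\int_0^tJ\le\beta(\tau+\tfrac12)(1+c\tau)^2E(t).\tag{12}$$

### C. Global Convergence

**Theorem 5.** *Let Assumptions 1–3 hold. For any $c\in(0,1]$, any $\beta,w_0>0$ and any $\mathbf z(0)$, every maximal solution of (5)–(8) exists for all time. The total gain $W$ has a finite limit, and all $x_i(t)$ converge to the same solution of (1). Moreover,*
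$$\Big|\sum_if_i(\bar x_i(t))-F^\star\Big|+\|\Pi\bar{\mathbf x}(t)\|=O(1/t).$$

*Proof.* For a solution $u$ of (1) and a zero-sum $\boldsymbol\nu$, define

$$S_{u,\boldsymbol\nu}=\sum_iD_i(u,x_i)+\frac12\sum_iw_i\|r_i-u\|^2+\frac1{2\beta}\|\mathbf Y-\boldsymbol\nu\|^2.\tag{13}$$

**Step 1: Dissipation.** The first sum has derivative $\sum_i\langle x_i-u,\dot z_i\rangle$. The last term has derivative $\langle\mathbf Y-\boldsymbol\nu,\Pi\mathbf x\rangle$. Using (7) and the zero column sums of $\mathcal C$, the middle term has derivative
$$c\sum_iw_i\langle r_i-u,v_i\rangle+\frac12\sum_i\dot m_i\|r_i-u\|^2+\frac12\sum_{i\ne j}\mathcal C_{ij}w_j\|r_i-r_j\|^2 .$$
Its last sum is nonpositive. We add the three derivatives and use convexity of $f_i$ and $\sum_iy_i=0$ to get

$$\dot S_{u,\boldsymbol\nu}+\Gamma_{\boldsymbol\nu}(\mathbf x)+c\sum_iw_i\|v_i\|^2\le\beta\langle\mathbf e,\Pi\mathbf x\rangle+\frac12\sum_i\dot m_i\|r_i-u\|^2.\tag{14}$$

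By Lemma 3(b), the last term is at most $N(\dot W/W)S_{u,\boldsymbol\nu}$. Writing $S_u=S_{u,\boldsymbol\nu^\star}$, we obtain

$$\frac{d}{dt}\big(W^{-N}S_u\big)\le W^{-N}\Big(J-\Gamma_{\boldsymbol\nu^\star}(\mathbf x)-\frac{cW}{2N}\|\mathbf v\|^2\Big).\tag{15}$$

**Step 2: Global existence.** Local solutions exist by Carathéodory's theorem. Lemma 4 gives $\|\mathbf e\|^2+\|\Pi\mathbf r\|^2\le KE$. With $\kappa=cW(0)/(2N)$, Young's inequality yields
$$\beta\langle\mathbf e,\Pi\mathbf x\rangle\le\kappa\|\mathbf v\|^2+KE.$$
Then (14) gives $\frac d{dt}(S_u+\kappa E)\le K(S_u+\kappa E)$. Hence $S_u$ and $E$ are bounded on bounded intervals, and so are $\mathbf x$, $\mathbf r$ and $\mathbf y$. The remaining states have bounded derivatives or solve linear equations with bounded inputs, and the weights stay away from zero. No solution escapes in finite time.

**Step 3: The gains stop growing.** The function $W^{-N}$ is nonincreasing. Integrating (12) by parts therefore gives
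$$\int_0^tW^{-N}J\le K\int_0^tW^{-N}\|\mathbf v\|^2.$$
With (15), this implies
$$\int_0^tW^{-N}\Big(\frac{cW}{2N}-K\Big)\|\mathbf v\|^2\le W(0)^{-N}S_u(0).$$
Suppose $E\to\infty$. Then $W\to\infty$, so the bracket eventually exceeds one, and $\int_0^\infty W^{-N}\|\mathbf v\|^2<\infty$. On the other hand,
$$\int_0^tW^{-N}\|\mathbf v\|^2\ge\frac{E(t)}{W(t)^N}\ge\frac{E(t)}{\big(nw_0+n\log(1+E(t))\big)^N}\to\infty .$$
This contradiction shows that $E$ is bounded. Hence $W$ increases to a finite limit $W_\infty$, and $J$ is integrable by (12).

**Step 4: Convergence.** By (15), $S_u$ converges for every solution $u$, and $\Gamma_{\boldsymbol\nu^\star}(\mathbf x)$ is integrable. The signals $\mathbf x$, $\mathbf r$ and $\mathbf y$ are bounded, so $\mathbf z$ and $\mathbf r$ are Lipschitz in time. So is $\mathbf x$, by strong convexity of $\phi_i$ on bounded sets. Barbalat's lemma gives
$$\mathbf v\to0,\qquad\Pi\mathbf x\to0,\qquad\Gamma_{\boldsymbol\nu^\star}(\mathbf x)\to0 .$$
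Every cluster point of $\mathbf x$ thus has the form $(u,\dots,u)$, with $u$ solving (1).

Let $u$ and $u'$ arise from two cluster points. Along times at which all $x_i\to u$, we also have $r_i\to u$ and $D_i(u,x_i)\to0$. Therefore
$$\lim(S_u-S_{u'})\le-\tfrac12W_\infty\|u-u'\|^2 .$$
Exchanging $u$ and $u'$ and adding gives $u=u'$.

**Step 5: Rate.** For $u=x^\star$, the right side of (14) is absolutely integrable and does not depend on $\boldsymbol\nu$. By Jensen's inequality,
$$t\,\Gamma_{\boldsymbol\nu}(\bar{\mathbf x}(t))\le K+\|\boldsymbol\nu\|^2/(2\beta)$$
for all zero-sum $\boldsymbol\nu$. For each $t$, choose $\boldsymbol\nu=\boldsymbol\nu^\star+\Pi\bar{\mathbf x}/\|\Pi\bar{\mathbf x}\|$, with $0/0=0$. This gives $\Gamma_{\boldsymbol\nu^\star}(\bar{\mathbf x})+\|\Pi\bar{\mathbf x}\|\le K/t$. Both terms are nonnegative, and (2) completes the proof. ∎

Theorem 2 shows that fixed linear gains must depend on some prior information. The next theorem shows that information about the network is enough.

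**Theorem 6.** *Let Assumptions 1–3 hold, and use fixed gains. Let $\delta$ and $\tau$ be as in Lemma 3 and (11). Take any $\beta>0$, and set $c=1/\tau$ and $w_0=24\beta\tau^2/\delta$. Then the conclusions of Theorem 5 hold, and for every zero-sum $\boldsymbol\nu$,*

$$\Gamma_{\boldsymbol\nu}(\bar{\mathbf x}(t))\le\frac1t\Big(\sum_iD_i(x^\star,x_i(0))+\frac{12n\beta\tau^2}{\delta}\|x^\star\|^2+\frac{\|\boldsymbol\nu\|^2}{2\beta}\Big).\tag{16}$$

*Proof.* Now $w=w_0\omega$, so $cw_i/2\ge12\beta\tau$. Inequalities (14) and (12) give

$$\dot S_{u,\boldsymbol\nu}+\Gamma_{\boldsymbol\nu}(\mathbf x)+12\beta\tau\|\mathbf v\|^2\le J,\qquad\int_0^tJ\le6\beta\tau E(t).\tag{17}$$

Integration and Jensen's inequality give (16). Taking $\boldsymbol\nu=\boldsymbol\nu^\star$ shows that $E$ is bounded, which replaces Step 3. The other steps are unchanged. ∎

## IV. Discretization

### A. The Algorithm and Its Convergence

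Let $f_i=g_i+h_i$. We assume that $g_i$ is convex and differentiable on $\mathbb R^d$, and that $\phi_i-g_i$ is convex on $\mathcal X$. The function $h_i$ is closed and convex, and its domain meets the interior of $\mathcal X$. It may encode a private constraint.

Starting from an interior point $x_i^0$, agent $i$ computes

$$x_i^{k+1}=\arg\min_x\Big\{h_i(x)+\langle\nabla g_i(x_i^k)+y_i^k,x\rangle+\frac{cw_i^k}2\|x-r_i^k\|^2+D_i(x,x_i^k)\Big\}.\tag{18}$$

The minimizer is unique by strong convexity and interior by essential smoothness. The agents then perform one step of (6), (8) and (9), with inputs $\mathbf x^{k+1}$ and $\mathbf v^k=\mathbf x^{k+1}-\mathbf r^k$. This takes one communication round, carrying four vectors and two scalars per link. The time average is $\bar{\mathbf x}(t)=\frac1t\sum_{k=1}^t\mathbf x^k$.

If $g_i$ is $L_i$-smooth relative to $\phi$, the choice $\phi_i=L_i\phi$ gives a mirror step that uses only the local constant $L_i$. The choice $g_i=\phi_i=0$, $\mathcal X=\mathbb R^d$ gives a proximal method that needs no constant at all.

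**Theorem 7.** *Under Assumptions 1–3 in discrete time, the conclusions of Theorems 5 and 6 hold for (18), with the same respective choices of gains.*

*Proof.* The optimality condition for (18) and the three-point identity give
$$\begin{aligned}&h_i(x_i^{k+1})-h_i(u)+\langle\nabla g_i(x_i^k)+y_i^k+cw_i^kv_i^k,\,x_i^{k+1}-u\rangle\\&\qquad\le D_i(u,x_i^k)-D_i(u,x_i^{k+1})-D_i(x_i^{k+1},x_i^k).\end{aligned}$$
Convexity of $g_i$ and of $\phi_i-g_i$ gives
$$g_i(x_i^{k+1})-g_i(u)\le\langle\nabla g_i(x_i^k),x_i^{k+1}-u\rangle+D_i(x_i^{k+1},x_i^k).$$
We also have the identities
$$\tfrac12\|\hat r_i-u\|^2-\tfrac12\|r_i^k-u\|^2=c\langle v_i^k,x_i^{k+1}-u\rangle-c(1-\tfrac c2)\|v_i^k\|^2,$$
$$\frac{\|\mathbf Y^{k+1}-\boldsymbol\nu\|^2-\|\mathbf Y^k-\boldsymbol\nu\|^2}{2\beta}=\langle\mathbf y^k+\beta\mathbf e^k-\boldsymbol\nu,\Pi\mathbf x^{k+1}\rangle+\frac\beta2\|\Pi\mathbf x^{k+1}\|^2 .$$
Let $\hat S$ denote (13) evaluated at $(\mathbf x^{k+1},w^k,\hat{\mathbf r},\mathbf Y^{k+1})$. Multiply the first identity by $w_i^k$ and add these relations. Since $c\le1$,

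$$\hat S-S^k+\Gamma_{\boldsymbol\nu}(\mathbf x^{k+1})+\frac c2\sum_iw_i^k\|v_i^k\|^2\le J^k.\tag{19}$$

By (9) and Jensen's inequality,
$$w_i^{k+1}\|r_i^{k+1}-u\|^2\le\sum_j(I-\mathcal C)_{ij}\hat w_j\|\hat r_j-u\|^2.$$
Summing over $i$, and then using Lemma 3(b) and Bernoulli's inequality, gives

$$S^{k+1}\le\hat S+\frac12\sum_i(m_i^{k+1}-m_i^k)\|\hat r_i-u\|^2\le\Big(\frac{W^{k+1}}{W^k}\Big)^N\hat S.\tag{20}$$

Together, (19) and (20) give (15) with a forward difference. With fixed gains, they give (17), and hence (16).

Step 3 now applies with summation by parts. Thus $W$ and each $S_u^k$ converge. Summability gives $\mathbf v^k\to0$, $\Pi\mathbf r^k\to0$ and $\Gamma_{\boldsymbol\nu^\star}(\mathbf x^k)\to0$.

The sequence $\mathbf r^k$ is bounded by (13), and hence so is $\mathbf x^k$. From $\mathbf r^{k+1}=(I-\tilde{\mathcal R})(\mathbf r^k+c\mathbf v^k)$, we get $\mathbf r^{k+1}-\mathbf r^k\to0$, so $\mathbf x^k-\mathbf r^k\to0$. Cluster points solve (1) by lower semicontinuity, and they coincide by the argument of Step 4. Step 5 applies with (19) and the first inequality of (20) in place of (14). ∎

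**Example.** Take the proximal method with $M$-Lipschitz costs, $\|x^\star\|\le R$ and the gains of Theorem 6. Let $\mathbf s$ stack subgradients of the $f_i$ at $\frac1n\sum_j\bar x_j$, and put
$$\boldsymbol\nu=-\Pi\mathbf s+\sqrt nM\,\Pi\bar{\mathbf x}/\|\Pi\bar{\mathbf x}\|.$$
Then $\|\boldsymbol\nu\|\le2\sqrt nM$. Convexity and the Lipschitz bound give $\frac1n\sum_iF(\bar x_i)-F^\star\le\Gamma_{\boldsymbol\nu}(\bar{\mathbf x})$. With $\beta=M\sqrt\delta/(\sqrt6\,\tau R)$, inequality (16) becomes
$$\frac1n\sum_i\frac{F(\bar x_i(t))-F^\star}n\le\frac{10\,\tau MR}{\sqrt\delta\;t}.$$
On a balanced network with $\|(I-\mathcal L(t))\Pi\|\le1-1/\chi$, the integrator in (4) allows $\delta=1$ and $\tau=\chi$. Accuracy $\varepsilon$ then takes $O(\chi MR/\varepsilon)$ rounds. This is the order of the communication lower bound proved for first-order methods in [17].

### B. Linear Convergence

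The same gains give a linear rate on regular problems, without using their constants.

**Theorem 8.** *In the setting of Theorem 7, use the fixed gains of Theorem 6. Suppose $x^\star$ is interior to $\mathcal X$. Near $x^\star$, suppose that $g_i$, $h_i$ and $\phi_i$ have Lipschitz gradients, and that $F(x)-F^\star\ge\frac\mu2\|x-x^\star\|^2$ for some $\mu>0$. Then $x_i^k\to x^\star$ geometrically.*

*Proof.* The minimizer is unique, so Theorem 7 gives $x_i^k\to x^\star$. Also $\nu_i^\star=-\nabla f_i(x^\star)$. Write $\tilde x_i=x_i-x^\star$ and $\Gamma=\Gamma_{\boldsymbol\nu^\star}$.

Let $\hat x=\frac1n\sum_ix_i$. The point $(\hat x+x^\star)/2$ is the midpoint of $x_i$ and $x^\star+\hat x-x_i$. Convexity and local smoothness of each $f_i+\langle\nu_i^\star,\cdot\rangle$ give, near the solution,
$$\tfrac\mu8\|\hat x-x^\star\|^2\le F\big(\tfrac{\hat x+x^\star}2\big)-F^\star\le\tfrac12\Gamma(\mathbf x)+K\|\Pi\mathbf x\|^2 .$$
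Hence, for large $k$,

$$\|\tilde{\mathbf x}^k\|^2\le K\big(\Gamma(\mathbf x^k)+\|\Pi\mathbf x^k\|^2\big).\tag{21}$$

Solve the optimality condition of (18) for $\mathbf y^k$, and use $\mathbf Y^k=\mathbf y^k+\beta\mathbf e^k$ and $\mathbf r^k=\mathbf x^{k+1}-\mathbf v^k$. For $S=S_{x^\star}$ and large $k$, this gives

$$S^k\le K\big(\|\tilde{\mathbf x}^k\|^2+\|\tilde{\mathbf x}^{k+1}\|^2+\|\mathbf v^k\|^2+\|\mathbf e^k\|^2\big).\tag{22}$$

The two maps in (11) are linear and have exponentially decaying kernels, by Lemma 4. Inserting weights $\theta^k$ in the squared norms therefore changes their operator norms by $o(1)$ as $\theta\downarrow1$. For $\theta$ close to one,
$$\sum_{k<t}\theta^kJ^k\le11\beta\tau\sum_{k<t}\theta^k\|\mathbf v^k\|^2.$$
Put $A_t=\sum_{k<t}\theta^k\big(\Gamma(\mathbf x^{k+1})+\beta\tau\|\mathbf v^k\|^2\big)$. Multiply the first inequality of (17) by $\theta^k$ and sum. Then use (21), (22) and the weighted form of (11) to obtain
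$$A_t\le S^0+(\theta-1)\sum_{k<t}\theta^kS^k\le K+(\theta-1)KA_t .$$
The constant $K$ is uniform for $\theta$ near one. Choosing $(\theta-1)K<1$ makes $A_t$ bounded. By (21) and the weighted form of (11), $\sum_k\theta^k\|\tilde{\mathbf x}^k\|^2<\infty$. ∎

## V. Conclusion

We showed that integral feedback can converge from convexity alone on directed, time-varying networks. The classical dynamics cannot do this with any gains, and no linear protocol of the form (10) can do it without tuning. Our construction keeps the integral action symmetric, confines the effect of the network to a fading error, and raises a damping gain by a finite amount.

Several limitations remain. The constant in the rate of Theorem 5 is not explicit and may be very large, and linear convergence is proved only for fixed gains. The auxiliary states $\boldsymbol\xi$, $\mathbf p$ and $\boldsymbol\sigma$ need not stay bounded, although they grow at most linearly. Communication is assumed synchronous and lossless, so delays and packet loss are a natural next question.
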